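\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi}).}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathbb V}
\newcommand{\RV}{\mathbb{RV}}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\tw}{\widetilde\omega}
\newcommand{\ifs}{\widetilde\omega^{\rm ifs}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\Op}{O_{\rm p}}
\newcommand{\op}{o_{\rm p}}
\newcommand{\pto}{\stackrel{\rm p}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
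\title{Zero Variance Portfolio without Sample Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Chang, Ding, Shi and Zhang show that a refined zero variance portfolio attains the oracle risk if its estimator of the idiosyncratic covariance matrix is consistent and independent of the training sample. We remove the independence. In their Gaussian factor model with $T$ observations, the estimator may be any function of the principal component residuals, and it may be selected from $e^{O(T)}$ such functions by any rule that uses the whole sample. The order $T$ is sharp: with more freedom, a consistent estimator can make the relative risk diverge. The excess risk is at most quadratic in the estimation error. We give a necessary and sufficient condition for optimality, and an asymptotic risk formula that extends to weaker factors. For soft-thresholding estimators, Gaussianity can be dropped as well.
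\end{abstract}

\noindent Keywords: Adaptive Data Analysis, Factor Model, Interpolation, Minimum Variance Portfolio, Principal Components

\section{Introduction}

A portfolio of several hundred stocks is often rebalanced from a few weeks of daily returns. With so little data, each observation is used twice, first to estimate a risk model and then to choose the weights. This reuse matters most for portfolios that interpolate the sample, because their in-sample risk gives no warning when the risk model has fitted the noise.

The risk of minimum-norm interpolation is well understood when the norm is fixed in advance. \citet{HMRT} treat proportional dimensions, and \citet{CM} and \citet{Cheng} give dimension-free formulas. \citet{OR} optimize the interpolator using population quantities and examine a data-driven version numerically. \citet{ZSS} control all interpolators of small norm at once, which permits any dependence on the data but pays for the worst case. In this paper, we study the zero variance portfolio (ZVP) of \citet{CDSZ} when its norm is learned from the sample that it interpolates.

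\subsection{ZVP in High Dimension}

The returns of $N$ assets over $T<N$ periods form the $N\times T$ matrix
\[
R=BF+E,\qquad E=\Omega^{1/2}Z,
\]
with $N\times r$ loadings $B$, $r\times T$ factors $F$ and standardized noise $Z$. The covariance matrix is $\Sigma=BB^\top+\Omega$. A weight $\omega$ has out-of-sample (OOS) variance $\V(\omega)=\omega^\top\Sigma\omega$ and relative variance $\RV(\omega)=\V(\omega)/\V(\omega^*)$, where the oracle $\omega^*$ minimizes $\V$ subject to $\one^\top\omega=1$. For a positive definite matrix $W$, put
\[
\omega(W)=\arg\min\{\omega^\top W\omega:\ \one^\top\omega=1,\ R^\top\omega=0\}.
\]
\citet{CDSZ} call $\omega(I_N)$ ZVP1. They recommend ZVP2, which is $\tw=\omega(\hO)$ for an estimator $\hO$ of $\Omega$. Its infeasible version is $\ifs=\omega(\Omega)$.

Let $\lambda$ be the smallest eigenvalue of $B^\top B$, let $s$ be the sine of the angle between $\one$ and $\spn(B)$, and set
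\[
\gamma=N/T,\qquad \kappa=\gamma^2/(\lambda s^2).
\]
Theorem 2 of \citet{CDSZ} assumes Gaussian noise, factor eigenvalues of a common order $N^\delta$, $\gamma\to\infty$ and $\kappa\to0$. It states that
\begin{equation}\label{old}
\RV(\tw)=1+\Op(\|\Omega-b\hO\|)+\op(1),\qquad b=N^{-1}\tr(\hO^{-1}\Omega),
\end{equation}
\emph{provided that $\hO$ is independent of the sample covariance matrix}. The authors suggest splitting the sample to secure this. Their empirical study, with $T$ as small as 22, instead computes the thresholding estimator POET \citep{FLM} on the same window. That portfolio is not covered by \eqref{old}.

\subsection{Reusing the Sample}

Independence cannot simply be deleted from \eqref{old}. A zero variance weight is orthogonal to the estimated loadings $B+\Gamma$, so its true factor exposure is $B^\top\omega=-\Gamma^\top\omega$. The loading error $\Gamma$ has norm of order $\sqrt{N/T}$. A small error in $\hO$ that tilts the weight toward $\Gamma$ therefore has a large effect on risk.

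Estimators such as POET are built from the residuals of principal component analysis (PCA). We show that these residuals reveal little about $\Gamma$. Given the residuals, the principal components have an explicit density, and on the relevant set it is at most $e^{O(T)}$ times a Gaussian density. This is enough to rule out the harmful tilt. The argument needs no continuity of $\hO$ in the data, so it applies to hard thresholding and to cross-validation.

\subsection{Contributions and Outline}

Our main contribution is to prove \eqref{old} without independence and in a sharper form. For a well-conditioned $\hO$ selected from $e^{O(T)}$ functions of the residuals, Theorem \ref{t2} gives
\[
\RV(\tw)=1+\Op\Big(\|\Omega-b\hO\|^2+\frac TN+\frac1T+\kappa\Big),
\]
together with a necessary and sufficient condition on $\hO$ for optimality. The theorem requires only $\lambda s^2\gg N/T$, rather than $\lambda s^2\gg(N/T)^2$, and allows bounded $N/T$. It rests on Theorem \ref{t1}, which bounds the cost of any amount of dependence at any factor strength. Theorem \ref{t3} shows that this bound is attained. Theorem \ref{t4} and Corollary \ref{c1} treat non-Gaussian returns.

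Two ideas come from elsewhere. Conditioning on part of a singular value decomposition is used by \citet{CTT} to test the rank of a matrix. Charging a data-driven choice by its information content is the approach of \citet{RZ}. The exposure caused by loading error is related to the dispersion bias of \citet{GPS} and \citet{GS}. Those papers, like \citet{DLZ}, concern plug-in portfolios that do not interpolate. \citet{CDSZ} also refer to a finer expansion behind \eqref{old} in their supplement, again under independence.

Section \ref{theory} presents the results and Section \ref{conc} concludes. All proofs are in the Appendix.

\section{Theory}\label{theory}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ for singular values. The projector onto a subspace or column space $A$ is $P_A$, and $P_A^\perp=I-P_A$. Let $\cB=\spn(\one,B)$ and $\cS=\spn(\one,R)$. The positive constants $c,C$ do not depend on $N$, $T$ or $B$, and may change between lines. ``W.h.p.'' means with probability tending to one. We fix $C_0\ge2$ and call a symmetric matrix \emph{well-conditioned} if its eigenvalues lie in $[1/C_0,C_0]$.

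\subsection{ZVP and PCA Residuals}

\begin{assumption}\label{a1}\mbox{}
\begin{enumerate}
\item $Z$ has i.i.d.\ standard Gaussian entries.
\item $B$ is non-random with fixed rank $r\ge1$, $F$ is independent of $Z$, and $T^{-1}FF^\top\pto I_r$. Moreover $T\to\infty$ and $\liminf N/T>1$.
\item $\Omega$ is well-conditioned, and so is $\hO$ w.h.p.
\end{enumerate}
\end{assumption}

These conditions are all part of the setting of \eqref{old}. They do not restrict the factor strengths, and we set $\kappa=\infty$ if $s=0$. Under them, $\one\notin\spn(R)$ almost surely. We begin with what linear algebra alone gives.

\begin{lem}\label{l1}
Suppose $\one\notin\spn(R)$ and $W,W_0$ are well-conditioned. Let $\omega_0=\omega(W_0)$ and $d=\omega(W)-\omega_0$. Then $W\omega(W)\in\cS$, $d\perp\cS$, $\|\omega(W)\|\le C_0\|\omega_0\|$, and
\[
\|d\|\le C_0\dist(W\omega_0,\cS)\le C_0\min_{a\in\mathbb R}\|W-aW_0\|\,\|\omega_0\|,
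\qquad \sigma_r(F)\|B^\top d\|\le\|E\|\,\|d\|.
\]
\end{lem}

The last inequality lets the squared error be amplified by a factor of order $\gamma$. To do better, we use the structure of $\hO$. Let $U$ be $R$ minus its best rank-$r$ approximation, that is, the matrix of PCA residuals. Let the $T\times r$ matrix $H$ be an orthonormal basis of $\ker U$, chosen as a measurable function of $U$. With $Y=RH$,
\[
R=YH^\top+U,\qquad U=RP_H^\perp,\qquad U^\top Y=0 .
\]

\begin{lem}\label{l2}
Let $N>T>r$ and let $R$ have Lebesgue density $\varphi$. Given $U$, the matrix $Y$ has a density on the linear space $\{Y:U^\top Y=0\}$ proportional to $\varphi(YH^\top+U)J(Y)$, where
\[
J(Y)=\mathbb I\{\sigma_r(Y)>\|U\|\}\prod_{i=1}^r\prod_{j=1}^{T-r}\{\sigma_i(Y)^2-\sigma_j(U)^2\}.
\]
\end{lem}

What matters is that $J$ has fewer than $rT$ factors, however large $N$ is.

\begin{defn}
Let $\cG$ be the $\sigma$-field generated by $U$, $F$ and any auxiliary data independent of $(F,Z)$. For a non-random $L=L_T\ge0$, the estimator $\hO$ has \emph{complexity $L$} if there are $\cG$-measurable matrices $W_1,\dots,W_M$, with $M\le e^L$, such that $\hO\in\{W_1,\dots,W_M\}$ w.h.p. Every estimator has complexity $\infty$.
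\end{defn}

The choice among the $W_j$ may use the whole sample in any way.

\begin{remark}\label{r1}
An independent estimator has complexity $0$. So does every function of $U$. The POET algorithm in \citet{CDSZ} applies hard thresholding to $T^{-1}UU^\top$, with thresholds equal to a cross-validated constant times functions of $U$. As the constant varies, at most $N^2$ matrices arise. The residuals left by $k\ge r$ components are also functions of $U$. Hence POET has complexity $3\log N$ for every method of tuning, provided that the selected number of factors is at least $r$ w.h.p. The assumptions behind \eqref{old} imply $N=o(T^2)$, so this complexity is $o(T)$.
\end{remark}

\subsection{Out-of-Sample Variance}

Define the amplification factor
\[
D=1+\frac{L\wedge N}{T}+(\kappa\wedge\gamma).
\]

\begin{thm}\label{t1}
Suppose Assumption \ref{a1} holds and $\hO$ has complexity $L$. Let $\Omega_0$ be non-random and well-conditioned, and put $\omega_0=\omega(\Omega_0)$, $d=\tw-\omega_0$ and $\eta=\min_a\|\hO-a\Omega_0\|$. Then w.h.p.
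\begin{equation}\label{main}
\V(d)\le C\Big(1+\frac{L\wedge N}{T}\Big)\|d\|^2+C(\kappa\wedge\gamma)\,\eta^2\|\omega_0\|^2 .
\end{equation}
In particular, $\V(d)\le CD\eta^2\|\omega_0\|^2$ w.h.p., and $\V(\tw)/\V(\omega_0)\pto1$ whenever $D\eta^2\pto0$.
\end{thm}

When $L=O(T)$ and $\kappa=O(1)$, the amplification falls from $N/T$ to a constant. The target $\Omega_0$ need not be $\Omega$. For instance, a diagonal estimator may converge to the diagonal of $\Omega$.

From now on $\Omega_0=\Omega$, so that $\eta\le C\|\Omega-b\hO\|$ w.h.p. Define
\[
\beta=(B^\top\Omega^{-1}B)^{-1}B^\top\Omega^{-1}\one,\qquad
\mu=\frac{\gamma\,\beta}{\|\Omega^{-1/2}(\one-B\beta)\|},\qquad
\rho=\frac{\dist(\hO\omega^*,\cS)}{\V(\omega^*)^{1/2}} .
\]
Since $\|\beta\|^2\le CN/\lambda$ and $\|\one-B\beta\|^2\ge Ns^2$, we have $\|\mu\|^2\le C\kappa$.

\begin{thm}\label{t2}
Suppose Assumption \ref{a1} holds, $\lambda s^2\gg N/T$, and $\hO$ has complexity $L=O(T)$.
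\begin{enumerate}
\item For a standard Gaussian vector $\zeta\in\mathbb R^r$,
\[
\RV(\ifs)-1=\{1+\op(1)\}\Big\{\frac{T}{N-T}+\|\mu+T^{-1/2}\zeta\|^2\Big\}.
\]
\item W.h.p.,
\[
c\rho^2\le\RV(\tw)-1\le C(\rho^2\wedge\eta^2)+\Op\Big(\frac TN+\frac1T+\kappa\Big).
\]
Thus, if $N/T\to\infty$ and $\kappa\to0$, then $\RV(\tw)\pto1$ if and only if $\rho\pto0$.
\item If $\eta\pto0$ and $\kappa=O(1+\|\mu\|^2)$, then
\[
\RV(\tw)=\{1+\op(1)\}\Big\{\frac{N}{N-T}+\|\mu\|^2\Big\}.
\]
\end{enumerate}
\end{thm}

Part (i) is the benchmark. Its leading order agrees with the usual ridgeless risk formula \citep{HMRT,CM}. Part (ii) contains \eqref{old}. It also shows that consistency in spectral norm is more than is needed. When $N/T\to\infty$ and $\kappa\to0$, the lower bound applied to $\ifs$ gives $\dist(\Omega\omega^*,\cS)=\op\{\V(\omega^*)^{1/2}\}$. Hence $\|(\hO-\Omega)\omega^*\|=\op(\|\omega^*\|)$ already implies optimality.

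The condition on $\kappa$ in (iii) holds if $\kappa$ is bounded. It also holds, with $\|\mu\|^2\asymp\kappa$, if the factor eigenvalues have a common order and the angle between $\Omega^{-1/2}\one$ and $\spn(\Omega^{-1/2}B)$ stays away from $\pi/2$. For $\hO=I_N$, $\Omega=\sigma^2I_N$ and $\kappa\to0$, part (iii) returns the limits $\gamma/(\gamma-1)$ and $1$ in Theorem 1 of \citet{CDSZ}.

\begin{remark}
With pervasive factors and non-degenerate angles, $\|\mu\|^2\asymp N/T^2$. The excess variance in (i) then has order $T/N+N/T^2$, which is smallest at $N\asymp T^{3/2}$ and rises afterwards. The case $T=22$, $N=500$ has $N\approx T^2$. Sample splitting is costly in this regime, since interpolating only half of the observations multiplies $\|\mu\|^2$ by four.
\end{remark}

\subsection{Why Not Arbitrary Dependence}

Each of the three terms in $D$ is needed.

\begin{thm}\label{t3}
Let Assumption \ref{a1}(i)--(ii) hold with $\Omega=I_N$, $r=1$, $B\perp\one$ and $\lambda\ge\gamma\to\infty$. For any sequences $L\in[1,\infty]$ and $\eta\in(0,1/2]$, there is an estimator $\hO$ of complexity $L$ with $\|\hO-\Omega\|=\eta$ such that w.h.p.
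\[
\RV(\tw)\ge\RV(\ifs)+cD\eta^2 .
\]
\end{thm}

Take $\lambda=N\asymp T^{3/2}$, so that all the model assumptions behind \eqref{old} can be met. If $L/T\to\infty$, then $D\to\infty$, and $\eta=D^{-1/4}$ gives a consistent estimator with $\RV(\tw)\pto\infty$. Consistency therefore guarantees optimality for all estimators of complexity $L$ exactly when $L=O(T)$. For unrestricted estimators, the threshold is $\eta\ll\sqrt{T/N}$.

Nor can another way of interpolating remove the term $\|\mu\|^2$. This follows from a standard invariance argument.

\begin{prop}\label{p1}
Let Assumption \ref{a1} hold. Let $\bar\omega(R)$ be any measurable rule with $\one^\top\bar\omega=1$ and $R^\top\bar\omega=0$, possibly using $\Omega$. For every $B$ there is an orthogonal matrix $O$ fixing $\Omega^{-1/2}\one$ such that, under the loadings $\Omega^{1/2}O\Omega^{-1/2}B$,
\[
\mathbb P\{\RV(\bar\omega)\ge\RV(\ifs)\}\ge1/2 .
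\]
The law of $\RV(\ifs)$ is the same under these loadings as under $B$.
\end{prop}

In the range of Theorem \ref{t2}, no zero variance rule can thus be optimal uniformly over such loadings unless $N/T\to\infty$ and $\mu\to0$.

\subsection{POET and Non-Gaussian Returns}

Theorem \ref{t1} uses Gaussianity to handle arbitrary functions of $U$. For estimators that change little when $U$ is replaced by the true errors $E$, the randomness of the factors can be used instead.

\begin{assumption}\label{a2}
The entries of $Z$ are i.i.d.\ from a fixed law with mean zero, variance one and finite fourth moment. Also $\mathbb E\|Fx\|^2\le C\|x\|^2$ for all non-random $x\in\mathbb R^T$.
\end{assumption}

The second condition holds for centered stationary factors with bounded spectral density.

\begin{thm}\label{t4}
Suppose Assumptions \ref{a1}(ii)--(iii) and \ref{a2} hold, $N/T\to\infty$ and $\kappa=O(1)$. Let $\check\Omega$ be any function of $E$ that is well-conditioned w.h.p. Then
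\[
\RV(\tw)=1+\Op\Big(\frac TN+\frac N{T^2}+\kappa+\eta^2+\frac NT\|\hO-\check\Omega\|^2\Big).
\]
\end{thm}

We close with a statement that assumes nothing about the accuracy or conditioning of $\hO$. Let $m_N$ be the largest number of nonzero entries in a row of $\Omega$, and let $t_N=\sqrt{(\log N)/T}+\lambda^{-1/2}$.

\begin{cor}\label{c1}
Suppose Assumption \ref{a1}(ii) holds, $\Omega$ is well-conditioned, the rows of $B$ are bounded, $N/T\to\infty$, $\kappa\to0$ and $m_Nt_N\to0$. Obtain $\hO$ by thresholding the off-diagonal entries of $T^{-1}UU^\top$. Let $C_1$ be a large enough constant and let $C_2\ge C_1$.
\begin{enumerate}
\item For Gaussian $Z$ and hard thresholding at any data-driven level in $[C_1t_N,C_2t_N]$,
\[
\RV(\tw)=1+\Op(T/N+\kappa+m_N^2t_N^2).
\]
\item Under Assumption \ref{a2} with a sub-Gaussian law, soft thresholding at level $C_1t_N$ satisfies the same bound with the extra term $\gamma m_N^2\{(\log N)^2/T^2+1/\lambda\}$.
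\end{enumerate}
\end{cor}

The extra term in (ii) does not change the rate when $\lambda\asymp N$ and $N\log N=O(T^2)$. Part (i) covers $\lambda\asymp N^\delta$ for every $\delta\in(0,1]$. The bound on $\|\hO-\Omega\|$ used in the proof is of a familiar kind \citep{BL,FLM,FYZ}. What is new is that it can be used on the sample being interpolated.

\section{Conclusion}\label{conc}

The refined zero variance portfolio does not need a separate sample for its risk model. Under Gaussian noise, using the PCA residuals and choosing among $e^{O(T)}$ candidates affects the risk bound only through a constant, and the order $T$ cannot be increased. Our results keep $r$ fixed and $N/T$ away from one. They bound the risk in terms of the error of the selected estimator, and do not claim that cross-validation selects an accurate one.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{l1}}

The first-order condition is $W\omega(W)\in\cS$. Both weights satisfy the same constraints, so $d\perp\cS$. The inequality $\omega(W)^\top W\omega(W)\le\omega_0^\top W\omega_0$ gives $\|\omega(W)\|\le C_0\|\omega_0\|$. Next,
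\[
d^\top Wd=-d^\top W\omega_0\le\|d\|\dist(W\omega_0,\cS),
\]
and $aW_0\omega_0\in\cS$ for all $a$. Finally, $R^\top d=0$ reads $F^\top B^\top d=-E^\top d$. \qed

\subsection{Proof of Lemma \ref{l2}}

We use the Jacobian of the singular value decomposition \citep{ER}. For $n\ge k$, Lebesgue measure on $\mathbb R^{n\times k}$ is a constant times the image of
\[
\prod_{i\le k}\sigma_i^{n-k}\prod_{i<j\le k}(\sigma_i^2-\sigma_j^2)\,d\sigma\,dA\,dO,\qquad\sigma_1>\dots>\sigma_k>0,
\]
under $(A,\sigma,O)\mapsto A\,{\rm diag}(\sigma)O^\top$. Here $A$ and $O$ are uniform orthonormal $k$-frames in $\mathbb R^n$ and $\mathbb R^k$.

Take $(n,k)=(N,T)$ and fix the last $T-r$ singular values and vectors, which determine $U$. The first $r$ left vectors then form a uniform frame in $\ker U^\top$, a space of dimension $N-T+r$. The first $r$ right vectors form an independent uniform frame in $\ker U$. The factors involving only $\sigma_1,\dots,\sigma_r$ are $\prod_{i\le r}\sigma_i^{N-T}\prod_{i<j\le r}(\sigma_i^2-\sigma_j^2)$. By the same formula with $(n,k)=(N-T+r,r)$, these factors and the two frames give Lebesgue measure for $Y$ on $\{U^\top Y=0\}$. The factors with $i\le r<j$ and the constraint $\sigma_r>\sigma_{r+1}$ give $J(Y)$. All other factors depend only on $U$. Multiplying by $\varphi$ proves the lemma. \qed

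\subsection{Preliminary Bounds}

We use two standard inequalities. The singular values of an $n\times k$ standard Gaussian matrix, $n\ge k$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep{DS}. If $z$ has independent, standardized, uniformly sub-Gaussian entries, then
\[
\mathbb P(|z^\top Az-\tr A|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\}
\]
\citep{RV}. Apply the second to $z=Zx$, for $x$ in a $1/4$-net of the unit sphere of size at most $9^T$, with $A=\Omega$ and $A=\Omega^{1/2}P_\cB\Omega^{1/2}$. Apply the first to $P_\cB^\perp E$ after whitening. Under Assumption \ref{a1} we obtain, w.h.p.,
\begin{equation}\label{basic}
\begin{gathered}
\|E^\top E-\tr(\Omega)I_T\|\le C\sqrt{NT},\qquad \|E\|\le C\sqrt N,\qquad \|P_\cB E\|\le C\sqrt T,\\
\sigma_T(P_\cB^\perp E)\ge c\sqrt N,\qquad \sigma_r(F)^2\ge T/2 .
\end{gathered}
\end{equation}
If $N/T\to\infty$, then \eqref{basic} also holds for sub-Gaussian $Z$, because the fourth bound follows from the first and third.

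The rest of this subsection is deterministic given \eqref{basic}. Weyl's inequality gives $\|U\|\le\|E\|$. Hence $\Delta:=BFP_H^\perp=U-EP_H^\perp$ satisfies $\|\Delta\|\le C\sqrt N$. For $x\perp\spn(H)$,
\begin{equation}\label{angle}
\|Ux\|\ge\|P_\cB^\perp Ux\|=\|P_\cB^\perp Ex\|\ge c\sqrt N\|x\|\ge c'\|Ux\| .
\end{equation}
The columns of $\Delta$ lie in $\cB$ and $P_H^\perp H=0$, so
\begin{equation}\label{cross}
\|U^\top EH\|\le\|\Delta\|\,\|P_\cB E\|+\|E^\top E-\tr(\Omega)I_T\|\le C\sqrt{NT}.
\end{equation}
Also $\|FP_H^\perp\|^2\le\|\Delta\|^2/\lambda\le CT\gamma/\lambda$. Suppose $\gamma/\lambda\le c_0$ for a small constant $c_0$, and put $\Gamma=EH(FH)^{-1}$. Then
\begin{equation}\label{gam}
\sigma_r(FH)\ge\sqrt T/2,\qquad Y=(B+\Gamma)FH,\qquad\|\Gamma\|^2\le C\gamma .
\end{equation}
Finally, the definition of $s$ gives
\begin{equation}\label{sine}
\|\alpha\one+By\|\ge s\|By\|\ge s\sqrt\lambda\,\|y\|\qquad(\alpha\in\mathbb R,\ y\in\mathbb R^r).
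\end{equation}

\subsection{Proof of Theorem \ref{t1}}

Lemma \ref{l1} and \eqref{basic} give $\|d\|\le C\eta\|\omega_0\|$ and $\V(d)\le C\gamma\|d\|^2$. This proves \eqref{main} when $L\ge N$ or $\kappa>c_0\gamma$. It also shows that \eqref{main} implies the last two claims, since $\V^{1/2}$ is a norm and $\|\omega_0\|^2\le C\V(\omega_0)$. We may therefore assume that $L<N$ and
\[
\theta^2:=\kappa/\gamma=\gamma/(\lambda s^2)\le c_0 .
\]
In particular, \eqref{gam} applies.

\medskip\noindent\emph{Step 1: the residuals reveal little about $\Gamma$.}
Let $\mathcal V_1,\dots,\mathcal V_M$ be $\cG$-measurable subspaces of dimension at most $2r+2$, with $M\le e^L$. We claim that w.h.p.
\begin{equation}\label{dec}
\|\Gamma^\top v\|^2\le C(1+L/T)\|v\|^2\qquad\text{for all }v\in\textstyle\bigcup_j\mathcal V_j .
\end{equation}

Put $X=ZH=\Omega^{-1/2}(Y-BFH)$. Let $\Pi$ project onto $\spn(\Omega^{1/2}U)$, and write $X_0=\Pi X$ and $X_1=X-X_0$. The relation $U^\top Y=0$ reads $U^\top\Omega^{1/2}X=-U^\top BFH$, so $X_0$ is $\cG$-measurable. By \eqref{angle}, the nonzero singular values of $\Omega^{1/2}U$ are at least $c\sqrt N$. Since $U^\top\Omega^{1/2}X=U^\top EH$, \eqref{cross} gives $\|X_0\|\le C\sqrt T$. Hence the $\cG$-measurable event
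\[
\mathcal E=\{\|U\|\le C\sqrt N,\ \|X_0\|\le C\sqrt T,\ \sigma_r(FH)\ge\sqrt T/2\}
\]
holds w.h.p., with $C$ independent of $c_0$.

Given $F$ and the auxiliary data, $R$ has density proportional to $\exp\{-\|\Omega^{-1/2}(R-BF)\|_F^2/2\}$. This equals $\exp(-\|X_1\|_F^2/2)$ times a $\cG$-measurable factor. By Lemma \ref{l2}, the law of $X_1$ given $\cG$ is therefore proportional to $J(Y)\,d\nu$. Here $\nu$ is the standard Gaussian measure on the $N\times r$ matrices annihilated by $\Pi$, and $Y=BFH+\Omega^{1/2}(X_0+X_1)$.

Let $\mathcal K=\{\|X_1\|\le3\sqrt N\}$. Then $\nu(\mathcal K)\ge1/2$ for large $T$. The actual $X_1$ lies in $\mathcal K$ w.h.p., because $\|X_1\|\le\|Z\|$. On $\mathcal E$, every point of $\mathcal K$ has $\|Y-BFH\|\le C\sqrt N$, whereas $\sigma_r(BFH)^2\ge\lambda T/4\ge N/(4c_0)$. For small enough $c_0$, Weyl's inequality gives
\[
\tfrac12\sigma_i(BFH)^2\le\sigma_i(Y)^2-\sigma_j(U)^2\le2\sigma_i(BFH)^2\qquad\text{for all }i\le r,\ j\le T-r .
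\]
So $J$ is positive on $\mathcal K$ and varies there by a factor of at most $4^{rT}$. On $\mathcal E$, any set $\mathcal A$ determined by $\cG$ thus satisfies
\begin{equation}\label{tilt}
\mathbb P(X_1\in\mathcal A\cap\mathcal K\mid\cG)\le\frac{\int_{\mathcal A\cap\mathcal K}J\,d\nu}{\int_{\mathcal K}J\,d\nu}\le2\cdot4^{rT}\nu(\mathcal A).
\end{equation}

Choose a $\cG$-measurable orthonormal basis of each $\mathcal V_j$. Let $\mathcal A$ be the set on which some column of $X_1$ and some basis vector have an inner product exceeding $(2L+4rT)^{1/2}$ in absolute value. Under $\nu$, each such product is centered Gaussian with variance at most one. A union bound gives $\nu(\mathcal A)\le2r(2r+2)e^{-2rT}$. As $4<e^2$, the right side of \eqref{tilt} tends to zero. Adding the bound on $X_0$, we get $\|X^\top v\|^2\le C(T+L)\|v\|^2$ on $\bigcup_j\mathcal V_j$ w.h.p. Apply this to the subspaces $\Omega^{1/2}\mathcal V_j$. Since $\Gamma=\Omega^{1/2}X(FH)^{-1}$, \eqref{dec} follows.

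\medskip\noindent\emph{Step 2: $d$ is close to one of $M$ such subspaces.}
Let $P=P_U^\perp$. By \eqref{angle}, the sine of the smallest angle between $\spn(U)$ and $\cB$ is at least $c$. Hence $\|Pv\|\ge c\|v\|$ for $v\in\cB$. By \eqref{gam}, every $x\in P\cS$ has the form $x=Pv+P\Gamma y$ with $v=\alpha\one+By$. By \eqref{sine}, $\|\Gamma y\|\le C\theta\|v\|\le C\theta\|Pv\|$. For small $c_0$ we conclude that
\begin{equation}\label{near}
\dist(x,P\cB)\le C\theta\|x\|\qquad\text{for all }x\in P\cS .
\end{equation}

Let $K_0=(P\Omega_0P)^+$, $K_j=(PW_jP)^+$ and $\mathcal V_j=K_j\cB+K_0\cB$. These subspaces are $\cG$-measurable and have dimension at most $2r+2$. Take $j$ with $\hO=W_j$ and $a$ with $\|\hO-a\Omega_0\|=\eta$. By Lemma \ref{l1}, the vectors
\[
x_0=P\Omega_0\omega_0,\qquad x=P\hO\tw-ax_0=P\hO d+P(\hO-a\Omega_0)\omega_0
\]
lie in $P\cS$, with $\|x_0\|\le C\|\omega_0\|$ and $\|x\|\le C\eta\|\omega_0\|$. Both $d$ and $\omega_0$ lie in the range of $P$. Hence $\omega_0=K_0x_0$ and
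\[
d=K_jx-K_j(\hO-a\Omega_0)K_0x_0 .
\]
Replace $x$ and $x_0$ in this expression by their nearest points in $P\cB$. The result lies in $\mathcal V_j$, because $K_j(\hO-a\Omega_0)K_0=K_0-aK_j$, $K_jP=K_j$ and $K_0P=K_0$. Since $\|K_j\|,\|K_0\|\le C_0$, \eqref{near} gives $\dist(d,\mathcal V_j)\le C\theta\eta\|\omega_0\|$.

\medskip\noindent\emph{Step 3: conclusion.}
From $Y^\top d=0$ and \eqref{gam}, we have $B^\top d=-\Gamma^\top d$. Split $d$ into its projection on $\mathcal V_j$ and the remainder. Using \eqref{dec} for the former and $\|\Gamma\|^2\le C\gamma$ for the latter,
\[
\|B^\top d\|^2\le C(1+L/T)\|d\|^2+C\gamma\theta^2\eta^2\|\omega_0\|^2 .
\]
As $\gamma\theta^2=\kappa$ and $\V(d)\le\|B^\top d\|^2+C_0\|d\|^2$, this proves \eqref{main}. \qed

\subsection{Proof of Theorem \ref{t2}}

(i) Multiply the returns by $\Omega^{-1/2}$, and keep the names $R$ and $B$. The noise covariance becomes $I_N$, and $\lambda$ changes by a bounded factor. Rescaling the budget vector $\Omega^{-1/2}\one$ does not change $\RV$. We may thus take it to be $e+B\mu/\gamma$, where $e$ is a unit vector orthogonal to $\spn(B)$. Put
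\[
\chi=\|\mu\|^2/\gamma^2,\qquad h=T^{-1/2}+\|\mu\|,\qquad\varepsilon=T/N+h^2 .
\]
By hypothesis, $\gamma/\lambda\to0$ and $\gamma\chi\le C\kappa/\gamma\to0$. Since $B^\top(I+BB^\top)^{-1}B\preceq I_r$,
\begin{equation}\label{orc}
1\le1/\V(\omega^*)\le1+\chi .
\end{equation}

Condition on $F$, which has rank $r$ w.h.p. Let $\Gamma_0=ZF^\top(FF^\top)^{-1}$, and let $P_0$ project onto the orthogonal complement of $\spn(ZP_{F^\top}^\perp)$. Then $P_0$ is a uniformly distributed projector of rank $N-T+r$, independent of $\Gamma_0$. The ratio $p=(N-T+r)/N$ is bounded away from zero. For non-random unit vectors $v,v'$, the variance of the beta law and polarization give the first estimate below, and Gaussianity of $\Gamma_0$ gives the others:
\[
v^\top P_0v'=p\,v^\top v'+\Op(\sqrt T/N),\qquad \Gamma_0^\top P_0v=\Op(T^{-1/2}),\qquad \Gamma_0^\top P_0\Gamma_0=p\gamma\{I_r+\op(1)\}.
\]
Moreover, $\zeta=-(FF^\top)^{1/2}\Gamma_0^\top P_0e/\|P_0e\|$ is standard Gaussian.

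The space $\spn(R)$ is spanned by $B+\Gamma_0$ and $ZP_{F^\top}^\perp$. The projection of the budget vector on its orthogonal complement is therefore
\[
x=P_Q^\perp y,\qquad y=P_0(e-\Gamma_0\mu/\gamma),\qquad Q=P_0(B+\Gamma_0)(B^\top B)^{-1/2}.
\]
We have $\ifs=x/\|x\|^2$ and $B^\top x=-\Gamma_0^\top x$. The three estimates yield $Q^\top Q=pI_r+\op(1)$ and
\begin{gather*}
\Gamma_0^\top y=-p\mu-\sqrt{p/T}\,\zeta+\op(h),\qquad \Gamma_0^\top Q=\Op(T^{-1/2}+\gamma\lambda^{-1/2}),\\
Q^\top y=\Op(\sqrt T/N+\sqrt{\chi/T}+h\lambda^{-1/2})=\Op\{h(\gamma^{-1}+\lambda^{-1/2})\}.
\end{gather*}
The product of the last two rates is $o(h)$, so $\Gamma_0^\top x=\Gamma_0^\top y+\op(h)$. Using $\sqrt{\chi/T}\le\gamma\chi+1/N$, we also get
\begin{equation}\label{xn}
\|x\|^2=p+\Op(\sqrt T/N+\gamma\chi+h^2/\lambda)=p+\op(1\wedge\varepsilon).
\end{equation}
The last step holds because $\gamma\chi\le\sqrt{\gamma\chi}\,\varepsilon$, $\lambda\to\infty$ and $h^2/\lambda\le2/(T\lambda)+2(\gamma\chi)(\gamma/\lambda)$. Consequently,
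\[
\V(\ifs)=\frac1{\|x\|^2}+\frac{\|\Gamma_0^\top x\|^2}{\|x\|^4}=\frac1p+\|\mu+(pT)^{-1/2}\zeta\|^2+\op(\varepsilon).
\]
Now $1/p=N/(N-T)+O(1/N)$, $p^{-1/2}=1+O(T/N)$ and $\chi=o(1\wedge\varepsilon)$. With \eqref{orc},
\[
\RV(\ifs)-1=T/(N-T)+\|\mu+T^{-1/2}\zeta\|^2+\op(\varepsilon).
\]
Since $\zeta$ is standard Gaussian, $h/\|\mu+T^{-1/2}\zeta\|=\Op(1)$ for any sequence $\mu$. The error is thus negligible relative to the leading terms, which proves (i).

\medskip
(ii) Return to the original coordinates and put $d=\tw-\ifs$. By \eqref{orc} and \eqref{xn}, $\|\ifs\|^2\le C\V(\omega^*)$ w.h.p. As $\Sigma\omega^*$ is a multiple of $\one$, every weight with $\one^\top\omega=1$ satisfies
\[
\RV(\omega)-1=\V(\omega-\omega^*)/\V(\omega^*).
\]
Since $\hO\tw\in\cS$, we have $\dist(\hO\omega^*,\cS)\le C_0\|\tw-\omega^*\|$, which gives the lower bound. For the upper bound, Theorem \ref{t1} gives
\[
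\V(\tw-\omega^*)\le2\V(\ifs-\omega^*)+C\|d\|^2+C\kappa\V(\omega^*).
\]
By Lemma \ref{l1}, $\|d\|^2$ is at most $C\eta^2\V(\omega^*)$, and also at most $C\rho^2\V(\omega^*)+C\V(\ifs-\omega^*)$. Part (i) and $\|\mu\|^2\le C\kappa$ complete the proof.

\medskip
(iii) Theorem \ref{t1} gives $\V(d)/\V(\omega^*)\le C(1+\kappa)\eta^2=\op(1+\|\mu\|^2)$. By (i), $\RV(\ifs)=\{1+\op(1)\}\{N/(N-T)+\|\mu\|^2\}$. The claim follows from the triangle inequality for $\V^{1/2}$. \qed

\subsection{Proof of Theorem \ref{t3}}

Write $B=\sqrt\lambda\,v$ and $u=\one/\sqrt N$. Here $\V(\omega^*)=1/N$ and $\kappa=\gamma^2/\lambda\le\gamma$. For a unit vector $g\perp u$, take $\hO=I_N-\eta(ug^\top+gu^\top)$, so that $\|\hO-I_N\|=\eta$. On the feasible set $\ifs+\cS^\perp$, the objective is $\|\omega\|^2-2\eta N^{-1/2}g^\top\omega$. Hence
\[
\tw=\ifs+\eta N^{-1/2}P_\cS^\perp g .
\]
Replace $g$ by $-g$ if needed, so that the cross term in $\V(\tw)$ is nonnegative. Then
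\begin{equation}\label{low}
\RV(\tw)-\RV(\ifs)\ge\eta^2\{\|P_\cS^\perp g\|^2+\lambda(v^\top P_\cS^\perp g)^2\}.
\end{equation}

Fix an orthonormal basis $e_1,\dots,e_{N-2}$ of $\{u,v\}^\perp$. The rows $e_i^\top R$ form a standard Gaussian matrix $Z_1$, and $\|Z_1^\top Z_1/N-I_T\|\pto0$. Also $\|R^\top v\|^2/(T\lambda)\pto1$. By the Sherman--Morrison formula,
\[
q:=v^\top P_\cS^\perp v=\frac1{1+v^\top R(Z_1^\top Z_1)^{-1}R^\top v}=\{1+\op(1)\}\frac{\gamma}{\gamma+\lambda}.
\]
So $\lambda q\ge\gamma/3$ and $1-q\ge1/3$ w.h.p. The law of $R$ is invariant under orthogonal maps that fix $u$ and $v$. We choose $g$ according to the largest term of $D$.

If the largest term is $1$, take $g=e_1$. By invariance, $\mathbb E\|P_\cS g\|^2\le(T+1)/(N-2)\to0$, so $\|P_\cS^\perp g\|\pto1$.

If it is $\kappa$, take $g=v$. Then $\lambda(v^\top P_\cS^\perp g)^2=\lambda q^2\ge\kappa/9$ w.h.p.

Otherwise $L\ge T$. Let $k=\lfloor L\wedge(N-2)\rfloor$ and $g=k^{-1/2}\sum_{i\le k}{\rm sign}(e_i^\top P_\cS^\perp v)\,e_i$. The component of $P_\cS^\perp v$ in $\{u,v\}^\perp$ has squared length $q(1-q)$ and a uniform direction. Represent that direction as a normalized Gaussian vector. The law of large numbers gives
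\[
\lambda(v^\top P_\cS^\perp g)^2=\{2/\pi+\op(1)\}\,\lambda q(1-q)k/N\ge ck/T\qquad\text{w.h.p.}
\]

Including the final choice of sign, $\hO$ takes two non-random values in the first two cases and $2^k$ in the third. It thus has complexity $L$, and \eqref{low} proves the theorem. \qed

\subsection{Proof of Proposition \ref{p1}}

Whiten the data, so that the noise covariance is $I_N$ and the budget vector is $u=\Omega^{-1/2}\one$. If $Ou=u$, then under the loadings $OB$ the data have the law of $OR$ and the covariance matrix is $O\Sigma O^\top$. The infeasible weight is equivariant, so the law of its relative variance does not depend on $O$.

The rule has variance $\V(\ifs+x_O)$, where $x_O=O^\top\bar\omega(OR)-\ifs$ is orthogonal to $\spn(u,R)$. Let $G$ be the identity on $\spn(u,R)$ and minus the identity on its orthogonal complement. Then $OGR=OR$, so $x_{OG}=-x_O$. Draw $O$ from Haar measure on the orthogonal matrices fixing $u$, independently of $R$. Given $R$, the vector $x_O$ is then symmetrically distributed. Hence $x_O^\top\Sigma\ifs\ge0$ with probability at least $1/2$, and on this event $\V(\ifs+x_O)\ge\V(\ifs)$. Some fixed $O$ attains at least the average probability. \qed

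\subsection{Proof of Theorem \ref{t4}}

For i.i.d.\ standardized entries with finite fourth moment and $T/N\to y\in(0,1)$, the extreme singular values of $Z/\sqrt N$ converge to $1\pm\sqrt y$ \citep{BY}. Appending columns to $Z$ and letting $y\downarrow0$ shows that in our case both tend to one in probability. For any non-random projector $\Pi$ of bounded rank, $\mathbb E\|\Pi Z\|_F^2=O(T)$, and likewise for $E$. Thus $\|E\|\le C\sqrt N$ and $\sigma_T(P_\cB^\perp E)\ge c\sqrt N$ w.h.p.

We first bound the idiosyncratic variance. Use the whitened coordinates of the proof of Theorem \ref{t2}(i). The squared distance from the budget vector to $\spn(R)$ is at least
\[
\dist\{e,\spn(P_B^\perp Z)\}^2\ge1-\|Z^\top e\|^2/\sigma_T(P_B^\perp Z)^2=1-\Op(T/N).
\]
So the weights exist w.h.p. The reciprocal of the former squared distance is the idiosyncratic variance of $\ifs$. Return to the original coordinates, where $\tw-\ifs$ is orthogonal to $\Omega\ifs$. Lemma \ref{l1} and \eqref{orc} give
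\begin{equation}\label{idio}
\tw^\top\Omega\tw/\V(\omega^*)\le1+\Op(T/N+\kappa+\eta^2),\qquad\|\ifs\|^2=\Op\{\V(\omega^*)\}.
\end{equation}

Next we bound the factor exposure of $w=\omega(\check\Omega)$. By Lemma \ref{l1}, there are $\alpha$ and $y$ with
\[
\check\Omega w=v+Ey,\qquad v=\alpha\one+BFy\in\cB .
\]
Applying $P_\cB^\perp$ gives $\sqrt N\|y\|\le C\|w\|$, so $\|v\|\le C\|w\|$. By \eqref{sine}, $\|Fy\|\le C\|w\|/(s\sqrt\lambda)$. Let $A=E^\top\check\Omega^{-1}E$, whose eigenvalues have order $N$ w.h.p. Multiply the equation for $\check\Omega w$ by $FA^{-1}E^\top\check\Omega^{-1}$ and use $E^\top w=-F^\top B^\top w$:
\[
-FA^{-1}F^\top B^\top w=FA^{-1}E^\top\check\Omega^{-1}v+Fy .
\]
The matrix $A^{-1}E^\top\check\Omega^{-1}$ is independent of $F$ and has norm at most $CN^{-1/2}$ w.h.p. Apply Assumption \ref{a2}, given $E$, to its images of an orthonormal basis of $\cB$. This bounds the first term on the right by $\Op(N^{-1/2})\|v\|$, uniformly over $v\in\cB$. Since $FA^{-1}F^\top\succeq cI_r/\gamma$,
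\[
\|B^\top w\|^2=\Op(N/T^2+\kappa)\|w\|^2 .
\]
Finally, Lemma \ref{l1} gives $\|B^\top(\tw-w)\|^2\le C\gamma\|\hO-\check\Omega\|^2\|w\|^2$ and $\|w\|\le C_0\|\ifs\|$. Combining these bounds with \eqref{idio} proves the theorem. \qed

\subsection{Proof of Corollary \ref{c1}}

Bounded rows imply $\lambda\le CN$. Hence $1/T\le N/T^2\le C\kappa\to0$, and in particular $\log N=o(T)$. The bounds \eqref{basic}--\eqref{gam} hold w.h.p.\ in both cases. From $(B+\Gamma)^\top U=0$ we get
\[
B^\top\Delta=-B^\top EP_H^\perp-\Gamma^\top U ,
\]
and \eqref{cross} gives $\|\Gamma^\top U\|\le C\sqrt N$. Multiplying by $(B^\top B)^{-1/2}$ yields $\|\Delta\|\le\|P_\cB E\|+C\sqrt{N/\lambda}\le C\sqrt T$. Therefore $\|FP_H^\perp\|\le C\sqrt{T/\lambda}$ and $\|P_H-P_{F^\top}\|\le C\lambda^{-1/2}$.

Let $U_i,E_i,B_i$ be the $i$th rows, written as columns. Sub-Gaussian and Bernstein tail bounds with a union bound give, w.h.p.\ and for all $i,j$,
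\[
\|E_i\|\le C\sqrt T,\qquad\|P_{F^\top}E_i\|\le C\sqrt{\log N},\qquad|T^{-1}E_i^\top E_j-\Omega_{ij}|\le C\sqrt{(\log N)/T}.
\]
So $\|P_HE_i\|\le C(\sqrt{\log N}+\sqrt{T/\lambda})$. As $U_i=P_H^\perp E_i+P_H^\perp F^\top B_i$,
\begin{equation}\label{ent}
\max_{i,j}T^{-1}|U_i^\top U_j-E_i^\top E_j|\le C\{(\log N)/T+\lambda^{-1/2}\}.
\end{equation}
For large $C_1$, both $T^{-1}UU^\top$ and $T^{-1}EE^\top$ are within $C_1t_N/2$ of $\Omega$ entrywise. After thresholding, both vanish off the support of $\Omega$, and so lie within $Cm_Nt_N$ of $\Omega$ in spectral norm. They are well-conditioned w.h.p.\ once $C_0$ is doubled.

In (i), $\hO$ has complexity $2\log N$, and Theorem \ref{t2}(ii) applies. In (ii), let $\check\Omega$ be the soft-thresholded version of $T^{-1}EE^\top$. Soft thresholding is $1$-Lipschitz, so $\|\hO-\check\Omega\|$ is at most $m_N$ times the right side of \eqref{ent}. Theorem \ref{t4} gives the claim. \qed

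\end{document}
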